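# Low-Rank Tensor Recovery Based on Fractional Regularization with Ky Fan $k$ Norm: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Zhang, Wang, Zhao, and Huang showed that a null space property (NSP) makes a tensor of low tubal rank a local minimizer of the ratio of the tensor nuclear norm to the tensor Ky Fan $k$ norm (TNK). Their proof rests on Mirsky's singular value inequality. This paper gives a proof that needs only the triangle inequality and one dimension count. We cut the singular values of a competing tensor at the indices $k$ and $r$, where $r$ is the tubal rank of the target, and estimate each of the three blocks in one line. The argument shows that the target is the unique global minimizer. When $k<r$, the same estimates also allow a strictly larger NSP constant.

**Index Terms:** Tensor recovery, fractional regularization, Ky Fan $k$ norm, null space property.

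## I. Introduction

Low-rank tensor recovery seeks a third-order tensor of small tubal rank from linear measurements. Since the rank is hard to minimize, it is usually replaced by a function of the singular values, and ratios of norms are attractive because they share its scale invariance. Fan et al. [1] studied the model

$$
\min_{\mathcal X}\ \|\mathcal X\|_{\mathrm{TNK}}:=\frac{\|\mathcal X\|_*}{\|\mathcal X\|_{(k)}}\quad\text{s.t.}\quad F(\mathcal X)=\mathcal T, \tag{1}
$$

where $F$ is linear and $\mathcal T\neq\mathcal O$. Their main recovery result [1, Theorem IV.1] concerns a feasible tensor $\mathcal X$ of tubal rank $r\ge k$. With $N=\|\mathcal X\|_*$ and $K=\|\mathcal X\|_{(k)}$, it states that $\mathcal X$ is a local minimizer of (1) if $F$ satisfies an NSP of order $r$ with constant $s<K/(N+K)$.

The proof in [1] treats the numerator and the denominator separately. The denominator needs only the triangle inequality. The numerator needs a sharp lower bound, which is obtained from Mirsky's inequality [2],

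$$
\|\mathcal X+\mathcal H\|_*\ge\sum_j|\sigma_j(\mathcal X)-\sigma_j(\mathcal H)|. \tag{2}
$$

This inequality carries the difficulty of the proof.

The separate treatment, however, pays twice for the leading $k$ singular values. It lets them shrink in the numerator and grow in the denominator at the same time. We cancel them first, by writing

$$
\|\mathcal Y\|_{\mathrm{TNK}}=1+\frac{\sum_{k<j\le r}\sigma_j(\mathcal Y)+\sum_{j>r}\sigma_j(\mathcal Y)}{\sum_{j\le k}\sigma_j(\mathcal Y)}.
$$

Crude bounds on the three sums then give exactly the constant $K/(N+K)$, and the sharp bound on the numerator is never needed.

This paper makes two contributions:

- We prove the recovery theorem of [1] under its original hypotheses, without (2) or any lemma of [1].
- We show that the same three bounds extend the admissible range to $s<\min\{1/2,\ K/N\}$.

Section II discusses earlier work, and Section III collects the notation and the two tools. Section IV states the results, and Section V concludes. The proofs of the results appear in Appendices A and B.

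## II. Related Work

### A. Null space conditions for fractional regularization

Rahimi et al. [3] proved that sparse vectors locally minimize $\ell_1/\ell_2$ under a strengthened NSP. Zheng et al. [4] obtained a tensor analogue for the ratio of the nuclear norm to the Frobenius norm. Fan et al. [1] treated the Ky Fan $k$ denominator, and we know of no other proof of their theorem. Although their statement is local, their estimates also yield the global inequality. We therefore do not count global optimality as a new result.

### B. Singular value inequalities in low-rank recovery

The numerator bound in [1] is the tensor form of one that Oymak and Hassibi [5, Lemma 6] derived from (2). The most elementary proof of (2) that we know uses the splitting technique of Li and Mathias [6]. One passes to Hermitian dilations, splits the perturbation according to its spectrum, applies Weyl's monotonicity theorem, and compares traces. Monotonicity is itself proved by a dimension count. Our proof keeps a dimension count and needs none of the other steps.

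The closest precedent for our method is the Schatten quasi-norm analysis of Oymak et al. [7, Lemma 13 and Theorem 3], which cuts the spectrum once, at $r$. Our tail estimate is theirs. Applied to (1), that single cut gives only the smaller range $s<K/(N+2K)$. The other two estimates below are also classical: one is Ky Fan's triangle inequality [8], and the other follows the usual argument for best low-rank approximation. What we add is the observation that a second cut, at $k$, lets these elementary estimates prove the full theorem.

## III. Notations and Preliminaries

We use the transform-based framework of [1], [9]. Tensors have size $n_1\times n_2\times n_3$, and $n=\min\{n_1,n_2\}$. We write $\mathcal O$ for the zero tensor and $\mathcal N(F)$ for the null space of $F$. Fix a linear transform $L$ along the third mode with $L^*L=LL^*=\ell I$ and $\ell>0$. The frontal slices of $L(\mathcal A)$ are denoted by $\bar{\mathbf A}^{(i)}$. The tensors in (1) are real, but everything in this section applies equally to complex tensors.

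**Definition III.1** (singular values, norms, and tubal rank [1], [9]). Matrix singular values are listed in nonincreasing order and are zero for indices above $n$. For $j\ge1$ and $m\ge0$, set

$$
\sigma_j(\mathcal A)=\frac1\ell\sum_{i=1}^{n_3}\sigma_j(\bar{\mathbf A}^{(i)}),\qquad
\|\mathcal A\|_{(m)}=\sum_{j=1}^m\sigma_j(\mathcal A),\qquad
\|\mathcal A\|_*=\|\mathcal A\|_{(n)},
$$

where an empty sum is zero. The tubal rank, which counts the nonzero singular tubes, is $\operatorname{rank}_t(\mathcal A)=\max_i\operatorname{rank}\bar{\mathbf A}^{(i)}$.

**Definition III.2** (truncation). The tensor $\mathcal A_m$ is obtained by keeping the leading $m$ terms in a singular value decomposition of each $\bar{\mathbf A}^{(i)}$. We put $\mathcal A_{m^c}=\mathcal A-\mathcal A_m$. Thus

$$
\operatorname{rank}_t(\mathcal A_m)\le m,\qquad \sigma_j(\mathcal A-\mathcal A_m)=\sigma_{j+m}(\mathcal A).
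$$

The first tool, also used in [1], is the triangle inequality

$$
\|\mathcal A+\mathcal B\|_{(m)}\le\|\mathcal A\|_{(m)}+\|\mathcal B\|_{(m)}. \tag{3}
$$

For matrices, this says that the Ky Fan norm is a norm [8]. Summing over the slices gives (3).

The second tool is the classical interlacing inequality for a perturbation of low rank.

**Lemma III.1** (rank shift). *If $\operatorname{rank}_t(\mathcal R)\le m$, then $\sigma_j(\mathcal A+\mathcal R)\ge\sigma_{j+m}(\mathcal A)$ for all $j\ge1$.*

*Proof.* It suffices to treat one pair of transformed slices $\mathbf A,\mathbf R$, with $j+m\le n$. The leading $j+m$ right singular vectors of $\mathbf A$ span a space of dimension $j+m$. This space contains a unit vector $\mathbf x$ that satisfies $\mathbf R\mathbf x=\mathbf 0$ and is orthogonal to the leading $j-1$ right singular vectors of $\mathbf A+\mathbf R$, since these are at most $j+m-1$ linear conditions. Hence

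$$
\sigma_{j+m}(\mathbf A)\le\|\mathbf A\mathbf x\|_2=\|(\mathbf A+\mathbf R)\mathbf x\|_2\le\sigma_j(\mathbf A+\mathbf R).\qquad\blacksquare
$$

## IV. Fractional Regularization with Ky Fan $k$ Norm

**Definition IV.1** (NSP-type condition [1], [4]). A linear operator $F$ satisfies the NSP-type condition of order $r$ with constant $s\in(0,1)$ if

$$
\|\mathcal H_r\|_*\le s\,\|\mathcal H_{r^c}\|_*\qquad\text{for all }\mathcal H\in\mathcal N(F)\setminus\{\mathcal O\}. \tag{4}
$$

**Theorem IV.1** (cf. [1, Theorem IV.1]). *Let $F(\mathcal X)=\mathcal T$, $\operatorname{rank}_t(\mathcal X)=r$, and $1\le k\le r$. Assume that (4) holds with*

$$
s<\frac{\|\mathcal X\|_{(k)}}{\|\mathcal X\|_*+\|\mathcal X\|_{(k)}}.
$$

*Then every $\mathcal H\in\mathcal N(F)\setminus\{\mathcal O\}$ satisfies $\mathcal X+\mathcal H\ne\mathcal O$ and*

$$
\|\mathcal X+\mathcal H\|_{\mathrm{TNK}}>\|\mathcal X\|_{\mathrm{TNK}}.
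$$

*Thus $\mathcal X$ is the unique global minimizer of (1).*

The size of $\mathcal H$ is unrestricted, so the local statement of [1] follows with any radius $t_*>0$. Appendix A contains the proof.

**Corollary IV.1** (larger NSP constant). *The conclusion of Theorem IV.1 remains true if the bound on $s$ is replaced by*

$$
s<\min\left\{\frac12,\ \frac{\|\mathcal X\|_{(k)}}{\|\mathcal X\|_*}\right\}.
$$

The two thresholds agree when $k=r$, and the new one is strictly larger when $k<r$. The corollary is proved in Appendix B.

**Remark IV.1** (the exponent $p$). The general model of [1] has the denominator $(\sum_{j\le k}\sigma_j^p)^{1/p}$, but the inequality stated and proved in [1, Theorem IV.1] concerns $p=1$. With the stated constant, it does not extend to any $1<p<\infty$. To see this, take $n_3=1$, $L=1$, $k=r$, and let $\mathcal N(F)$ be spanned by $\mathbf H$, where

$$
\mathbf X=\operatorname{diag}(1,\ r^{-1/p}\mathbf I_{r-1},\ \mathbf 0_{6r}),\qquad
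\mathbf H=\operatorname{diag}(1,\ \mathbf 0_{r-1},\ r^{-1}\mathbf I_{6r}).
$$

Then (4) holds with $s=2/5<1/2$. For $0\le t\le1$, the ratio at $\mathbf X+t\mathbf H$ equals $(N+7t)/((1+t)^p+1-1/r)^{1/p}$, where $N=\|\mathbf X\|_*\ge r^{1-1/p}$. Its logarithmic derivative at $t=0$ is less than $7/N-1/2$, which is negative for large $r$.

## V. Conclusions

Once the singular values shared by the numerator and the denominator are cancelled, the recovery theorem for the TNK model follows from the triangle inequality and a dimension count. The cancellation removes the need for Mirsky's inequality and also enlarges the admissible NSP constant. We do not claim that the new constant is optimal. The algorithmic results of [1] are independent of the recovery theorem and are not treated here.

## Appendix A. Proof of Theorem IV.1

Fix $\mathcal H\in\mathcal N(F)\setminus\{\mathcal O\}$, and put

$$
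\mathcal Y=\mathcal X+\mathcal H,\quad N=\|\mathcal X\|_*,\quad K=\|\mathcal X\|_{(k)},\quad \lambda=N/K\ge1,\quad h=\|\mathcal H\|_{(r)}>0.
$$

The bound on $s$ reads $1/s>\lambda+1$, so (4) gives $\|\mathcal H\|_*\ge h+h/s>(\lambda+2)h$.

Let $\alpha$, $\beta$, and $\gamma$ be the sums of $\sigma_j(\mathcal Y)$ over $j\le k$, over $k<j\le r$, and over $j>r$, respectively.

*Leading block.* By (3),

$$
\alpha\le K+\|\mathcal H\|_{(k)}\le K+h. \tag{5}
$$

*Middle block.* Apply Lemma III.1 with $\mathcal R=-\mathcal Y_k$, and then apply (3) to $\mathcal X-\mathcal Y_k=(\mathcal Y-\mathcal Y_k)-\mathcal H$. Since $\|\mathcal Y-\mathcal Y_k\|_{(r-k)}=\beta$, this gives

$$
N-K=\sum_{j=k+1}^{r}\sigma_j(\mathcal X)\le\|\mathcal X-\mathcal Y_k\|_{(r-k)}\le\beta+\|\mathcal H\|_{(r-k)}\le\beta+h. \tag{6}
$$

*Tail block.* Lemma III.1 with $\mathcal R=\mathcal X$ gives $\sigma_j(\mathcal Y)\ge\sigma_{j+r}(\mathcal H)$. Summing over $j>r$,

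$$
\gamma\ge\|\mathcal H\|_*-\|\mathcal H\|_{(2r)}\ge\|\mathcal H\|_*-2h>\lambda h. \tag{7}
$$

Combining (5)–(7), we obtain

$$
\beta+\gamma>(N-K-h)+\lambda h=(\lambda-1)(K+h)\ge(\lambda-1)\alpha .
$$

Adding $\alpha$ yields $\|\mathcal Y\|_*>\lambda\|\mathcal Y\|_{(k)}$. Hence $\mathcal Y\ne\mathcal O$ and $\|\mathcal Y\|_{\mathrm{TNK}}>\lambda=\|\mathcal X\|_{\mathrm{TNK}}$. $\blacksquare$

## Appendix B. Proof of Corollary IV.1

Keep the notation of Appendix A. The hypothesis is now $1/s>\max\{2,\lambda\}$. In (5)–(7), only the last inequality of (7) used the value of $s$. Therefore

$$
\alpha\le K+a,\qquad \beta\ge N-K-b,\qquad \gamma\ge\|\mathcal H\|_*-c,
$$

where $a=\|\mathcal H\|_{(k)}$, $b=\|\mathcal H\|_{(r-k)}$, and $c=\|\mathcal H\|_{(2r)}$. Put $\tau=\sigma_r(\mathcal H)$. Since the singular values are nonincreasing,

$$
a\le h-(r-k)\tau,\qquad b\le h-k\tau,\qquad c\le h+r\tau,
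$$

and so $a+b+c\le3h$. Using also $0\le a\le h$ and $\|\mathcal H\|_*\ge h+h/s$, we conclude that

$$
\begin{aligned}
\|\mathcal Y\|_*-\lambda\|\mathcal Y\|_{(k)}&=\beta+\gamma-(\lambda-1)\alpha\\
&\ge\|\mathcal H\|_*-(a+b+c)-(\lambda-2)a\\
&\ge\bigl(1/s-\max\{2,\lambda\}\bigr)h>0.\qquad\blacksquare
\end{aligned}
$$

## References

[1] S. Fan, F. Zhang, J. Wang, X.-L. Zhao, and T. Huang, "Low-rank tensor completion based on fractional regularization with Ky Fan $p$-$k$ norm," arXiv:2606.19046, 2026.

[2] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quart. J. Math.*, vol. 11, pp. 50–59, 1960.

[3] Y. Rahimi, C. Wang, H. Dong, and Y. Lou, "A scale-invariant approach for sparse signal recovery," *SIAM J. Sci. Comput.*, vol. 41, 2019.

[4] H. Zheng, Y. Lou, G. Tian, and C. Wang, "A scale-invariant relaxation in low-rank tensor recovery with an application to tensor completion," *SIAM J. Imaging Sci.*, vol. 17, 2024.

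[5] S. Oymak and B. Hassibi, "New null space results and recovery thresholds for matrix rank minimization," arXiv:1011.6326, 2010.

[6] C.-K. Li and R. Mathias, "The Lidskii–Mirsky–Wielandt theorem – additive and multiplicative versions," *Numer. Math.*, vol. 81, pp. 377–413, 1999.

[7] S. Oymak, K. Mohan, M. Fazel, and B. Hassibi, "A simplified approach to recovery conditions for low rank matrices," arXiv:1103.1178, 2011.

[8] K. Fan, "Maximum properties and inequalities for the eigenvalues of completely continuous operators," *Proc. Natl. Acad. Sci. USA*, vol. 37, pp. 760–766, 1951.

[9] C. Lu, X. Peng, and Y. Wei, "Low-rank tensor completion with a new tensor nuclear norm induced by invertible linear transforms," in *Proc. IEEE/CVF Conf. Comput. Vis. Pattern Recognit.*, 2019.
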